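\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Diff}{\mathrm{Diff}_0}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}

\title[ResNets with a Single Vector Field]
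{Approximation of Diffeomorphisms via ResNets with a Single Vector Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many vector fields a linear-control system must have for its Euler discretization to be a universal ResNet. The answer is one. For an explicit trigonometric polynomial $F$, compositions of the maps $x\mapsto x+h_kF(x)$ with arbitrarily small steps $h_k$ approximate every diffeomorphism of $\R^n$ diffeotopic to the identity, although the flows of the system form a one-parameter group. More generally, let $F$ be an analytic quasi-periodic field that is quasi-periodically conjugate to a non-resonant constant one. We prove that positive steps and one output translation give universality if and only if $F$ has no period, and its Jacobian matrices have no common invariant subspace and are not all nilpotent. This covers gradient descent on most tilted sums of $n+1$ small sine waves, with the learning rates as the only parameters. On the line, a bounded field that stays away from zero is universal exactly when it is not periodic. Finally, we locate the regularization threshold for this phenomenon at the inverse of the depth.

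\subsection*{Keywords}
ResNet, Linear-Control System, Euler Scheme, Universal Approximation, Quasi-Periodic Flow.
\subsection*{MSC2020 classification}
Primary: 93B05, 68T07. Secondary: 65L05, 37C55, 17B66.
\end{abstract}

\maketitle

\section{Introduction}

A Residual Neural Network (ResNet) \cite{HZRS} is a composition of maps, each of which adds a trainable correction to its input. Since \cite{E,HR}, such a composition has been read as the explicit Euler scheme of a control system. Scagliotti \cite{Sc} applied this idea to the linear-control system $\dot x=\sum_{i=1}^lF_i(x)u_i$ in $\R^n$, and obtained a network with $N$ building blocks
\begin{equation}\label{eq:block}
x\mapsto x+\frac1N\sum_{i=1}^lF_i(x)u_{i,k},\qquad k=1,\ldots,N.
\end{equation}
The fields are fixed in advance, so there are $l$ parameters per layer. The first design rule of \cite[Section~3]{Sc} is that the Lie algebra generated by the fields should be dense, in the sense of Agrachev and Sarychev \cite{AS1,AS2}. These authors proved that the flows then approximate every diffeomorphism diffeotopic to the identity, and they gave an example with $l=2n$.

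Smaller families have been studied for interpolation. Five fields suffice for all finite datasets \cite{CLT}, and a generic pair suffices for datasets of a given size \cite{AS1}. Marcotte and Bruna \cite{MB} obtain exact interpolation with finitely many residual layers under a Lie rank condition. In all these results the expressivity comes from Lie brackets, and the discretization is an error to be controlled. Such an approach cannot go below $l=2$. ResNets are known to exceed flows when their residuals are large enough to fold the space \cite{LJ,RL}, whereas with small residuals they share topological limitations with flows \cite{KKW}.

We ask whether the network \eqref{eq:block} needs any Lie bracket at all. Thus we take $l=1$, write $h_k=u_k/N$, and consider
\begin{equation}\label{eq:net}
\Phi=E_{h_N}\circ\cdots\circ E_{h_1},\qquad E_h(x):=x+hF(x).
\end{equation}
This is Euler's method for one fixed equation $\dot x=F(x)$, and only the step sizes are trained. We require the steps to be arbitrarily small, so that every block is a diffeomorphism close to the identity. The corresponding control system produces only the maps $e^{tF}$. Nevertheless, for
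\begin{equation}\label{eq:example}
F(x)=\big(2+\cos\ip{\zeta}{x}\big)\sum_{j=1}^n\zeta_j\,(2+\cos x_j)\frac{\partial}{\partial x_j},
\end{equation}
where $\zeta_j$ is the square root of the $j$-th prime, we prove that \emph{the networks \eqref{eq:net} approximate on compact sets, with all derivatives, every diffeomorphism diffeotopic to the identity}.

This is an instance of a characterization. There are three evident obstructions to universality. If $F$ has a period, all blocks commute with a translation. If the matrices $DF(x)$ have a common invariant subspace, all blocks are triangular. If these matrices are all nilpotent, all blocks preserve volume. Our main result, Theorem~\ref{thm:main}, says that \emph{there are no other obstructions} for analytic quasi-periodic fields that are quasi-periodically conjugate to a non-resonant constant field. The steps can be taken positive if a translation is added to the output. If $F$ is even and both signs are allowed, no translation is needed. For example, consider gradient descent on
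\[
U(x)=\ip cx+\e\sum_{j=1}^{n+1}\sin\ip{\xi_j}{x}.
\]
For almost all frequencies, small $\e\neq0$ and most $c$, a schedule of small learning rates can make the map from the initial to the final iterate approximate any prescribed diffeomorphism diffeotopic to the identity, up to a translation. With $n$ waves this is never possible.

The mechanism is the truncation error:
\[
E_{-h}\circ E_h=\Id-h^2\,DF\,F+O(h^3).
\]
The field $-DF\,F$ is familiar from backward error analysis \cite[Chapter~IX]{HLW} and as the implicit regularization of gradient descent \cite{BD}. Its coefficient has a fixed sign, so it is a drift and not a second controlled field. For instance, if $F$ generates the rotations of the plane, no step decreases $|x|$. We first use the recurrence of the flow to reverse this drift and all the higher-order ones. We then describe the Lie algebras that can result. Finally, we exclude the degenerate ones by continuing analytically in $h$ and letting $h\to\infty$.

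The tangent cone that we use is that of the Lie saturation method of Jurdjevic and Kupka \cite{JK}. Vector fields obtained by differentiating a discrete-time system in its control are classical, see \cite{JS}. Brackets of Fourier modes are used for controllability in \cite[Section~6.2]{AS2}; see \cite{AK} for the volume-preserving setting.

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:modes} contains the algebraic tool. The main theorem is proved in Section~\ref{sec:main} and applied in Section~\ref{sec:ex}. Section~\ref{sec:line} treats the line without quasi-periodicity or analyticity. Section~\ref{sec:train} returns to the regularized training problem of \cite{Sc}.

\section{Notations and Preliminary Results}\label{sec:prel}

Convergence of maps and vector fields means uniform convergence of all derivatives on compact sets. Composition is continuous for this topology. We denote by $C_b^\infty$ the smooth vector fields on $\R^n$ that are bounded with all their derivatives, by $e^{tX}$ the flow of $X$, and by $\tau_b$ the translation by $b$. The group of diffeomorphisms of $\R^n$ diffeotopic to the identity is $\Diff$. The product $\ip\cdot\cdot$ is extended \emph{bilinearly} to $\C^n$, and $e_\xi(x):=e^{i\ip\xi x}$. The complexification of a subspace $W\subset\R^n$ is $W_\C$.

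\begin{definition}
A field $F\in C^\infty_b$ is \emph{universal} if, for every $\bar h>0$, each $\Psi\in\Diff$ is a limit of networks \eqref{eq:net} with $|h_k|\le\bar h$. It is \emph{forward universal} if, for every $\bar h>0$, each $\Psi\in\Diff$ is a limit of maps $\tau_b\circ\Phi$, where $b\in\R^n$ and $\Phi$ is a network with $0\le h_k\le\bar h$.
\end{definition}

A \emph{closed monoid} is a closed subset $S\subset C^\infty(\R^n,\R^n)$ that contains $\Id$ and is stable under composition. We associate with it the sets
\[
\fw:=\{X\in C_b^\infty: e^{tX}\in S\text{ for all }t\ge0\},\qquad \fl:=\fw\cap(-\fw).
\]

\begin{lemma}\label{lem:cone}
Let $S$ be a closed monoid.
\begin{enumerate}
\item[(a)] If $g_j\in S$, $\e_j\to0^+$ and $(g_j-\Id)/\e_j\to X\in C^\infty_b$, then $X\in\fw$.
\item[(b)] The set $\fw$ is a convex cone, relatively closed in $C_b^\infty$, and $\fl$ is a Lie algebra.
\item[(c)] If $\omega\in\fl$ is constant and $X\in\fw$, then $X(\cdot+t\omega)\in\fw$ for all $t\in\R$.
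\item[(d)] If $\fl$ is dense in $C^\infty(\R^n,\R^n)$, then $\Diff\subset S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $g_j=\Id+\e_jX_j$. By the convergence of Euler's method, the $\lfloor t/\e_j\rfloor$-th iterate of $g_j$ tends to $e^{tX}$ locally uniformly. Its derivatives up to any order follow Euler's method for the variational equations of $X_j$, so they converge too.

(b) Closedness follows from the continuous dependence of flows on fields. For sums, apply (a) to $e^{\e X}\circ e^{\e Y}$. For brackets, apply it to the commutators of $e^{\pm\sqrt\e X}$ and $e^{\sqrt\e Y}$.

(c) The flow of the translated field is $\tau_{-t\omega}\circ e^{sX}\circ\tau_{t\omega}$.

(d) By (b), $\fl=C_b^\infty$. Cutting off the generator of a diffeotopy shows that any $\Psi\in\Diff$ agrees on a given ball with the time-one map of a compactly supported time-dependent field. Freezing this field on short time intervals gives elements of $S$ that converge to that map.
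\end{proof}

\section{Lie Algebras and Fourier Modes}\label{sec:modes}

Let $\mathfrak g$ be a real Lie algebra of vector fields on $\R^n$. We set
\[
L_\xi:=\{a\in\C^n: ae_\xi\in\mathfrak g+i\mathfrak g\},\qquad R:=\{\xi\in\R^n\setminus\{0\}:L_\xi\ne0\}.
\]
Then $L_{-\xi}=\overline{L_\xi}$, and computing $[ae_\xi,be_\eta]$ gives
\begin{equation}\label{eq:bracket}
a\in L_\xi,\ b\in L_\eta\quad\Longrightarrow\quad \ip a\eta b-\ip b\xi a\in L_{\xi+\eta}.
\end{equation}

\begin{lemma}\label{lem:group}
If $L_\xi=\C^n$ for all $\xi\in R$, and $R$ has more than two elements, then $R\cup\{0\}$ is a group.
\end{lemma}

\begin{proof}
For distinct $\xi,\eta\in R$, take $a=b$ in \eqref{eq:bracket}, with $\ip a{\eta-\xi}\neq0$. This gives $\xi+\eta\in R\cup\{0\}$. To double $\xi\in R$, choose $\eta\in R\setminus\{\pm\xi\}$. Then $\xi+\eta$ and $\xi-\eta$ are distinct elements of $R$ with sum $2\xi$.
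\end{proof}

We call $\mathfrak g$ \emph{irreducible} if for every subspace $0\ne W\ne\R^n$ there is $\eta\in R$ with $\eta\not\perp W$ and $L_\eta\not\subset W_\C$. Taking $W=A^\perp$, we see that in this case a non-empty set $A\subset R$ spans $\R^n$ whenever
\begin{equation}\label{eq:span}
\xi\in A,\ \eta\in R,\ \ip{L_\eta}\xi\ne0\quad\Longrightarrow\quad\eta\in\operatorname{span}A.
\end{equation}

\begin{proposition}\label{prop:dich}
Let $n\ge2$ and let $\mathfrak g$ be irreducible. Then one of the following holds.
\begin{enumerate}
\item[(A)] $L_\xi=\C^n$ for every $\xi\in R$.
\item[(B)] There is $\ell\in\R^n$ such that $\ip a{\ell+i\xi}=0$ for all $\xi\in R$ and $a\in L_\xi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $R_1:=\{\xi\in R:\ip{L_\xi}\xi\ne0\}$. If $R_1$ is empty, then (B) holds with $\ell=0$, so we assume it is not. Define the real subspaces
\[
V_\xi:=\{\re a: a\in L_\xi,\ \ip a\xi\in\R\}.
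\]
An element $\xi\in R$ lies in $R_1$ if and only if $V_\xi\not\perp\xi$. In that case $V_\xi$ is spanned by the real parts of the $a\in L_\xi$ with $\ip a\xi=1$.

\emph{Step 1: a double bracket.} Suppose that $\ip{L_\eta}\xi\ne0$, and choose $b\in L_\eta$ with $\ip b\xi=1$. For $a\in L_\xi$ we have $c:=\ip a\eta b-a\in L_{\eta+\xi}$. For $a'\in L_{-\xi}$, a second bracket gives $\ip{a'}{\eta+\xi}c+\ip c\xi a'\in L_\eta$. Removing the multiple of $b$, we get
\begin{equation}\label{eq:double}
\ip{a'}{\eta+\xi}a-\ip a{\eta-\xi}a'\in L_\eta .
\end{equation}
If $a=a_1+ia_2$ with $a_1,a_2$ real and $\ip a\xi=1$, the choice $a'=\bar a$ yields
\begin{equation}\label{eq:v}
v:=a_1+i\big(\ip{a_1}\eta a_2-\ip{a_2}\eta a_1\big)\in L_\eta,\qquad \ip v\eta=\ip{a_1}\eta .
\end{equation}
Hence $a_1\in V_\eta$, and we have shown that
\begin{equation}\label{eq:mono}
\xi\in R_1,\ \ip{L_\eta}\xi\ne0\quad\Longrightarrow\quad V_\xi\subset V_\eta .
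\end{equation}

\emph{Step 2: $V_\xi$ is constant on $R_1$.} Let $V\neq0$ have maximal dimension among the $V_\xi$ with $\xi\in R_1$. We check \eqref{eq:span} for $A:=\{\xi\in R_1:V_\xi=V\}$. Let $\xi,\eta$ be as in its hypothesis. If $\eta\in R_1$, then $\eta\in A$ by \eqref{eq:mono}. Otherwise $V\subset V_\eta\perp\eta$. Take $a,b,c$ as in Step~1, with $\ip a\xi=1$. Then $\ip a\eta$ is purely imaginary and $\ip b\eta=0$, so
\[
\ip c{\eta+\xi}=-1,\qquad \ip c\xi=\ip a\eta-1\ne0 .
\]
Thus $\eta+\xi\in R_1$, and $\eta+\xi\in A$ by \eqref{eq:mono}. In both cases $\eta\in\operatorname{span}A$.

Therefore $A$ spans $\R^n$, and \eqref{eq:mono} gives $V\subset V_\eta$ for every $\eta\in R$. It follows that $V_\eta=V$ for $\eta\in R_1$, and that $R\setminus R_1\subset V^\perp$.

\emph{Step 3: the case $V\ne\R^n$.} Choose a real $p\ne0$ orthogonal to $V$, and let $\xi\in R_1$. If $a\in L_\xi$ and $\ip a\xi=0$, then $a\in V_\C$ and $\ip ap=0$. If $\ip a\xi=1$, then $\ip ap$ is purely imaginary. So there is $w_\xi\in\R$ with $\ip ap=iw_\xi\ip a\xi$ on $L_\xi$.

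For $\xi,\eta\in R_1$, the space $V_\xi=V_\eta$ is orthogonal to neither of them. We can therefore use \eqref{eq:v} with $\ip{a_1}\eta\ne0$. Since $\ip vp=iw_\xi\ip{a_1}\eta$, we get $w_\eta=w_\xi$. Call this common value $w$, and set
\[
\delta_\xi(a):=\ip a{p-iw\xi},\qquad B:=\{\xi\in R:\delta_\xi(L_\xi)\ne0\}.
\]
Then $B\subset R\setminus R_1\subset V^\perp$. The identity
\[
\delta_{\xi+\eta}\big(\ip a\eta b-\ip b\xi a\big)=\ip a\eta\delta_\eta(b)-\ip b\xi\delta_\xi(a)
\]
shows that $\xi+\eta\in B\cup\{0\}$ whenever $\xi\in B$, $\eta\in R\setminus B$ and $\ip{L_\eta}\xi\ne0$. So $B$ satisfies \eqref{eq:span}. As it does not span $\R^n$, it is empty. Irreducibility with $W=p^\perp$ excludes $w=0$, and (B) holds with $\ell=-p/w$.

\emph{Step 4: the case $V=\R^n$.} Now $R=R_1$ spans $\R^n$. Given $\eta\in R$, choose $\xi\in R$ not parallel to it. Since $V_\eta=\R^n$, formula \eqref{eq:double} applies. Since $V_\xi=\R^n$, we have $L_\xi+L_{-\xi}=\C^n$, and every real vector orthogonal to $\xi$ is the real part of an element of $K:=\{a\in L_\xi:\ip a\xi=0\}$. Hence $\ip K\eta\ne0$, and we can choose $a_0\in K$ with $\ip{a_0}\eta=1$.

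Taking $a'=\bar a_0$ or $a=a_0$ in \eqref{eq:double}, we obtain, modulo $L_\eta$,
\[
\bar a_0\equiv a_0,\qquad a\equiv\ip a{\eta-\xi}a_0\quad(a\in L_\xi),\qquad a'\equiv\ip{a'}{\eta+\xi}a_0\quad(a'\in L_{-\xi}).
\]
Take $a\in L_\xi$ with $\ip a\xi=1$. Its imaginary part is orthogonal to $\xi$, so after subtracting an element of $K$ we may assume that $a$ is real. Then $a\in L_\xi\cap L_{-\xi}$, and the last two congruences give $2a_0\equiv0$. Thus $L_\eta\supset L_\xi+L_{-\xi}=\C^n$, which is (A).
\end{proof}

\section{Universal Approximation: Quasi-Periodic Fields}\label{sec:main}

Let $\Xi:\R^n\to\R^m$ be linear, and let $\omega\in\R^n$ be such that the components of $\Xi\omega$ are rationally independent. By Kronecker's theorem, $\{t\,\Xi\omega:t\ge0\}$ is dense in $\T^m:=\R^m/2\pi\Z^m$. Let $\Q\subset C_b^\infty$ be the Lie algebra of the \emph{quasi-periodic} fields $X=\mathbf X\circ\Xi$, with $\mathbf X\in C^\infty(\T^m,\R^n)$. They have Fourier series $X=\sum_\xi\hat X_\xi e_\xi$, where $\xi=\Xi^Tk$ and $k\in\Z^m$. Since $\ip\xi\omega\ne0$ for $k\neq0$,
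\begin{equation}\label{eq:erg}
X\in\Q,\ \partial_\omega X=0\quad\Longrightarrow\quad X=\hat X_0 .
\end{equation}
The set $\Id+\Q$ is stable under composition. It contains the flows of fields in $\Q$, as one sees by solving $\dot\theta=\Xi\mathbf X(\theta)$ on $\T^m$.

Let $\mathcal G$ be the set of maps $\varphi=\Id+\psi$ with $\inf\det D\varphi>0$, where $\psi=\boldsymbol\psi\circ\Xi$ and $\boldsymbol\psi$ is real-analytic on $\T^m$. It is a group of diffeomorphisms. Indeed, the self-map $\boldsymbol\varphi=\Id+\Xi\boldsymbol\psi$ of $\T^m$ has degree one and Jacobian $\det(\Id+D\boldsymbol\psi\,\Xi)>0$. So it is a diffeomorphism, and $\varphi^{-1}=\Id-\boldsymbol\psi\circ\boldsymbol\varphi^{-1}\circ\Xi$.

\begin{definition}
We say that $F$ is a \emph{Kronecker field} if, for some $\Xi,\omega$ as above, there is $\varphi=\Id+\psi\in\mathcal G$ that carries the constant field $\omega$ to $F$, that is,
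\begin{equation}\label{eq:conj}
F\circ\varphi=\omega+\partial_\omega\psi .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Let $n\geq1$. A Kronecker field $F$ is forward universal if and only if all the following conditions hold:
\begin{enumerate}
\item[(i)] there is no $p\ne0$ with $F(\cdot+p)=F$;
\item[(ii)] there is no subspace $0\ne W\ne\R^n$ with $DF(x)W\subset W$ for all $x$;
\item[(iii)] the matrix $DF(x)$ is not nilpotent for some $x$.
\end{enumerate}
If $F(-x)=F(x)$ for all $x$, these conditions are also equivalent to $F$ being universal.
\end{theorem}

We work in the coordinate $y=\varphi^{-1}(x)$, and write $\tilde g:=\varphi^{-1}\circ g\circ\varphi$. The flow $e^{tF}$ becomes $\tau_{t\omega}$. The map $\tilde E_h$ lies in $\Id+\Q$ and is analytic in $(h,y)\in\R\times\R^n$. By Taylor's formula,
\begin{equation}\label{eq:small}
\tilde E_h=\Id+h\omega+h^2Z+O(h^3)\quad(h\to0),\qquad Z:=-\tfrac12(D\varphi)^{-1}\partial_\omega^2\varphi .
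\end{equation}
Since $\varphi-\Id$ is bounded, we also have
\begin{equation}\label{eq:large}
\tilde E_h(y)=y+hF(\varphi(y))+O(1)\quad\text{uniformly in }h\text{ and }y.
\end{equation}
We treat the two parts of the theorem together, under the following hypothesis.

\begin{assumption}\label{ass:S}
The closed monoid $S$ contains $\tilde E_h$ for $0\le h\le\bar h$, where $\bar h>0$, and every constant field in $\fw$ belongs to $\fl$.
\end{assumption}

Let $\fq:=\fl\cap\Q$, and define $L_\xi$ and $R$ from $\mathfrak g=\fq$. We first show that every quasi-periodic drift can be reversed.

\begin{lemma}\label{lem:reverse}
Under Assumption~\ref{ass:S}, every $X\in\fw\cap\Q$ belongs to $\fq$, and $\hat X_\xi\in L_\xi$ for all $\xi$.
\end{lemma}

\begin{proof}
By \eqref{eq:small} and Lemma~\ref{lem:cone}(a), $\omega\in\fw$, hence $\omega\in\fl$. By Lemma~\ref{lem:cone}(c), the field $X_\theta:=\mathbf X(\Xi\,\cdot+\theta)$ lies in $\fw$ for $\theta=t\,\Xi\omega$, and by density it does so for all $\theta\in\T^m$. Let $k\in\Z^m\setminus\{0\}$, $\xi=\Xi^Tk$, and $z\in\C$ with $|z|\le1$. Averaging with a non-negative weight against the normalized Haar measure gives
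\[
\int_{\T^m}\big(1+\re(ze^{-i\ip k\theta})\big)X_\theta\,d\theta=\hat X_0+\re(z\hat X_\xi e_\xi)\in\fw .
\]
The choice $z=0$ shows that $\hat X_0\in\fw$, so $-\hat X_0\in\fw$. Hence $\pm\re(z\hat X_\xi e_\xi)\in\fw$. This proves the second claim, and summing the Fourier series proves the first.
\end{proof}

Let $H\subset S$ be the group generated by the flows of the fields in $\fq$. The next lemma transfers its invariants to steps of any size.

\begin{lemma}\label{lem:transfer}
Let Assumption~\ref{ass:S} hold. Fix $y,y'\in\R^n$, and let $P(g)$ be an everywhere defined real-analytic function of $g(y),g(y'),Dg(y),Dg(y')$. If $P(g)=0$ for all $g\in H$, then $P(\tilde E_h)=0$ for all $h\in\R$.
\end{lemma}

\begin{proof}
We construct $Z_1,Z_2,\ldots\in\fq$ such that
\[
r_{k,h}:=e^{-h^kZ_k}\circ\cdots\circ e^{-hZ_1}\circ\tilde E_h=\Id+O(h^{k+1}),
\]
together with all derivatives in $y$. For $k=0$ this is clear. Suppose it holds for $k$. The map $r_{k,h}-\Id$ is a smooth function of $(h,\Xi y)\in\R\times\T^m$, so its Taylor coefficient $Z_{k+1}$ of order $k+1$ in $h$ lies in $\Q$. Since $r_{k,h}\in S$ for $0\le h\le\bar h$, Lemma~\ref{lem:cone}(a) gives $Z_{k+1}\in\fw$. Lemma~\ref{lem:reverse} then gives $Z_{k+1}\in\fq$, and $r_{k+1,h}=\Id+O(h^{k+2})$.

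Thus $\tilde E_h$ differs by $O(h^{k+1})$ from $e^{hZ_1}\circ\cdots\circ e^{h^kZ_k}\in H$, for every $k$. The analytic function $h\mapsto P(\tilde E_h)$ therefore vanishes to infinite order at $0$.
\end{proof}

\begin{proposition}\label{prop:full}
If Assumption~\ref{ass:S} and conditions {\rm(i)--(iii)} hold, then $\Diff\subset S$.
\end{proposition}

\begin{proof}
\emph{Step 1: $R$ generates a dense subgroup of $\R^n$.} Let $p\in\R^n$ satisfy $\ip\xi p\in2\pi\Z$ for all $\xi\in R$. We must show that $p=0$. By Lemma~\ref{lem:reverse}, all fields in $\fq$ are $p$-periodic, so $g(y+p)=g(y)+p$ for $g\in H$. By Lemma~\ref{lem:transfer}, the same holds for every $\tilde E_h$. Divide by $h$ and let $h\to\infty$. From \eqref{eq:large} and \eqref{eq:conj} we see that $F\circ\varphi$ and $\partial_\omega\psi$ are $p$-periodic. The field $\psi(\cdot+p)-\psi$ has mean zero, so it vanishes by \eqref{eq:erg}. Hence $\varphi$ commutes with $\tau_p$, and $p$ is a period of $F$. By (i), $p=0$.

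\emph{Step 2: $\fq$ is irreducible.} Suppose that $0\ne W\ne\R^n$, and that every $\xi\in R$ satisfies $\xi\perp W$ or $L_\xi\subset W_\C$. Let $\Pi$ be the orthogonal projection onto $W^\perp$. By Lemma~\ref{lem:reverse}, $\Pi X(y)$ depends only on $\Pi y$ for $X\in\fq$. Hence $\Pi g(y+w)=\Pi g(y)$ for $g\in H$ and $w\in W$. As in Step~1, this identity passes to $\tilde E_h$, then to $F\circ\varphi$ and $\partial_\omega\psi$, and then to $\psi$. Differentiating in $w$, we find that $D(F\circ\varphi)W\subset W$ and $D\varphi\,W=W$ everywhere. This contradicts (ii).

\emph{Step 3: for $n\geq2$, alternative {\rm(B)} does not hold.} Suppose it does. Then $\dv X+\ip\ell X$ equals the constant $\ip\ell{\hat X_0}$ for every $X\in\fq$. Set
\begin{equation}\label{eq:Delta}
\Delta_g(y):=\det Dg(y)\,e^{\ip\ell{g(y)-y}} .
\end{equation}
We have $\Delta_{g\circ g'}=(\Delta_g\circ g')\Delta_{g'}$, and $\Delta_{e^{tX}}=e^{t\ip\ell{\hat X_0}}$ by Liouville's formula. So $\Delta_g$ is independent of $y$ for $g\in H$, and by Lemma~\ref{lem:transfer} also for $g=\tilde E_h$. On the other hand, $\log\det D\varphi$ is bounded, so \eqref{eq:large} gives
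\begin{equation}\label{eq:DeltaE}
\Delta_{\tilde E_h}(y)=\det\big(\Id+hDF(x)\big)\,e^{h\ip\ell{F(x)}+O(1)},\qquad x=\varphi(y).
\end{equation}
The determinant is a non-zero polynomial in $h$. Hence
\[
\ip\ell{F(x)}=\lim_{h\to\infty}h^{-1}\log|\Delta_{\tilde E_h}|
\]
is independent of $x$. The range of each $DF(x)$ then lies in $\ell^\perp$, and (ii) forces $\ell=0$. Now $\Delta_g=1$ on $H$, so $\Delta_{\tilde E_h}=1$ for all $h$. By \eqref{eq:DeltaE}, the polynomial $\det(\Id+hDF(x))$ is bounded, hence identically $1$. Thus every $DF(x)$ is nilpotent, against (iii).

\emph{Step 4: conclusion.} We have $L_\xi=\C^n$ for all $\xi\in R$, trivially if $n=1$ and by Proposition~\ref{prop:dich} otherwise. By Step~1 and Lemma~\ref{lem:group}, $R\cup\{0\}$ is a dense subgroup. A compactly supported vector distribution that annihilates $\fl$ has a continuous Fourier transform vanishing on $R$, so it is zero. By the Hahn--Banach theorem $\fl$ is dense, and Lemma~\ref{lem:cone}(d) applies.
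\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} Let $g=\tau_b\circ\Phi$, with arbitrary real steps. If (i) fails, then $g(x+p)=g(x)+p$. If (ii) fails, then $g(x+w)-g(x)\in W$ for $w\in W$. If (iii) fails, each $E_h$ is an element of $\mathcal G$ with Jacobian $1$, so $g$ is a volume-preserving diffeomorphism. In the first and third cases the map $x\mapsto x/2$ cannot be approximated, even in $C^0$. In the second case the same is true of a rotation that moves $W$.

\emph{Forward universality.} Fix $\bar h>0$, and let $S$ be the closure of the set of maps $\tau_b\circ\tilde\Phi$, where $\Phi$ has steps in $[0,\bar h]$. We check that $S$ is a monoid. Given $b$, choose $t_j\ge0$ with $\Xi(b-t_j\omega)\to0$ in $\T^m$. Since $\tilde\Phi\in\Id+\Q$,
\[
\tilde\Phi\circ\tau_b=\lim_{j\to\infty}\tau_{b-t_j\omega}\circ\tilde\Phi\circ\tau_{t_j\omega}.
\]
Each $\tau_{t_j\omega}$ is a limit of conjugated networks with small positive steps, by the convergence of Euler's method. So the composition of two maps of the form $\tau_b\circ\tilde\Phi$ lies in $S$, and $S$ is a monoid. It contains all translations, hence it satisfies Assumption~\ref{ass:S}.

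Let $\Psi\in\Diff$. By Proposition~\ref{prop:full}, there are maps $\tau_{b_j}\circ\tilde\Phi_j\to\tilde\Psi$. Choose $t_j\ge0$ such that $d_j:=t_j\omega-b_j$ satisfies $\Xi d_j\to0$ in $\T^m$. Then $\tau_{-d_j}\circ\varphi\circ\tau_{d_j}\to\varphi$, and therefore
\[
\tau_{-d_j}\circ e^{t_jF}\circ\Phi_j=(\tau_{-d_j}\circ\varphi\circ\tau_{d_j})\circ(\tau_{b_j}\circ\tilde\Phi_j)\circ\varphi^{-1}\longrightarrow\Psi .
\]
It remains to replace each $e^{t_jF}$ by a sufficiently fine Euler approximation.

\emph{Even fields.} Let $S$ be the closure of the set of maps $\tilde\Phi$ with steps in $[-\bar h,\bar h]$. The involution $\iota:=\varphi^{-1}\circ(-\Id)\circ\varphi$ satisfies $\iota\circ\tilde E_h=\tilde E_{-h}\circ\iota$, so $\iota S\iota=S$. Differentiating at $h=0$ gives $\partial_\omega\iota=-\omega$. Since $\iota+\Id\in\Q$, it is constant by \eqref{eq:erg}. Hence $\iota\circ\tau_b\circ\iota=\tau_{-b}$ for every $b$, and Assumption~\ref{ass:S} holds. We conclude by Proposition~\ref{prop:full} and conjugation by $\varphi$.
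\end{proof}

\begin{remark}
On the torus, positive steps need no output translation. Let $m=n\ge2$ and $\Xi=\Id$. Assume (ii), (iii), and that the periods of $F$ are exactly $2\pi\Z^n$. The proof of Proposition~\ref{prop:full} then gives $R\cup\{0\}=\Z^n$ and $\fq=\Q$, and the vectors $d_j$ above tend to $0$ in $\T^n$. So Euler's method for $F$, with arbitrarily small positive steps, approximates every diffeomorphism of $\T^n$ diffeotopic to the identity.
\end{remark}

\section{Explicit and Typical Fields}\label{sec:ex}

\begin{remark}\label{rem:check}
The Fourier coefficients of $DF$ are $i\hat F_\xi\xi^T$. This gives the following tests. Condition (i) holds if the $\xi$ with $\hat F_\xi\ne0$ generate a dense subgroup. A subspace $W$ invariant under all $DF(x)$ satisfies $\hat F_\xi\in W_\C$ whenever $\xi\not\perp W$. Condition (iii) holds if $\ip{\hat F_\xi}\xi\ne0$ for some $\xi$, since then $\operatorname{tr}DF\not\equiv0$.
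\end{remark}

\begin{corollary}
For every $n\ge1$, the field \eqref{eq:example} is universal and forward universal.
\end{corollary}

\begin{proof}
Let $\Xi x:=(x,\ip\zeta x)$. The components $\zeta_1,\ldots,\zeta_n,|\zeta|^2$ of $\Xi\zeta$ are rationally independent algebraic integers in a number field of degree $2^n$. For $k\in\Z^{n+1}\setminus\{0\}$, the norm of $\ip k{\Xi\zeta}$ is a non-zero integer, so $|\ip k{\Xi\zeta}|\ge C^{-1}|k|^{1-2^n}$.

Set $z_j:=\sqrt3\int_0^{x_j}dt/(2+\cos t)$. Then $z_j-x_j$ is $2\pi$-periodic, so the map $x\mapsto z$ lies in $\mathcal G$. It carries $F$ to $\zeta/r(z)$, where $r$ comes from a positive analytic function on $\T^{n+1}$, with mean $\bar r$. We remove this time change by Kolmogorov's argument \cite{Ko}. By the bound above, the Fourier series solving $\partial_\zeta s=r/\bar r-1$ defines an analytic function on $\T^{n+1}$. The map $z\mapsto z+s(z)\zeta$ has Jacobian $r/\bar r$, so it lies in $\mathcal G$, and it carries $\zeta/r$ to $\omega:=\zeta/\bar r$. Hence $F$ is an even Kronecker field.

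Let $\mathbf e_j$ be the coordinate vectors. We have $\hat F_{\mathbf e_j}=\zeta_j\mathbf e_j$ and $\hat F_\zeta=\zeta$. Since $\Z^n+\Z\zeta$ is dense, Remark~\ref{rem:check} gives (i) and (iii). An invariant subspace $W\ne0$ contains some $\mathbf e_j$, hence $\zeta$, hence every $\mathbf e_k$. This proves (ii).
\end{proof}

To see that the phenomenon is typical, we use the theorem of Arnold and Moser on perturbations of constant fields \cite{Ar,Mo}. A short proof is in \cite{Po}.

\begin{theorem}[Arnold, Moser]\label{thm:kam}
Let $P:\T^m\to\R^m$ be real-analytic and let $\kappa,\delta>0$. There is $\e_0>0$ with the following property. If $|\e|\le\e_0$ and $\alpha\in\R^m$ satisfies
\begin{equation}\label{eq:dioph}
|\ip k\alpha|\ge\kappa|k|^{-m}\quad\text{for all }k\in\Z^m\setminus\{0\},
\end{equation}
then there are $\lambda\in\R^m$ and a real-analytic $v:\T^m\to\R^m$ of mean zero such that $\sup|Dv|\le\delta$ and $\partial_\alpha v=\lambda+\e P\circ(\Id+v)$.
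\end{theorem}

\begin{corollary}\label{cor:typical}
Let $m\ge n+1$. For almost every $(\xi_1,\ldots,\xi_m)\in(\R^n)^m$ the following holds. Let $a_1,\ldots,a_m$ span $\R^n$ and satisfy $\ip{a_j}{\xi_k}\ne0$ for all $j,k$, and set $f(x):=\sum_ja_j\cos\ip{\xi_j}x$. Then, for every open ball $B\subset\R^n$,
\[
\lim_{\e\to0}\big|\{c\in B: c+\e f\text{ is universal and forward universal}\}\big|=|B|,
\]
where $|\cdot|$ is the Lebesgue measure. If $m\le n$, no field of this form has either property.
\end{corollary}

\begin{proof}
If $m\le n$, then $f$ has a non-zero period, and all networks commute with the corresponding translation.

Let $m\ge n+1$ and $\Xi x:=(\ip{\xi_j}x)_j$. For almost every choice of the $\xi_j$, they generate a dense subgroup, so $\Xi$ is injective. By Fubini's theorem we may also assume that, for almost every $\omega$, the vector $\alpha=\Xi\omega$ satisfies \eqref{eq:dioph} for some $\kappa$. For $\e\ne0$ the even field $c+\e f$ satisfies (i) and (iii) by Remark~\ref{rem:check}. It satisfies (ii), since an invariant $W\neq0$ contains one $a_j$ and then all of them. So it suffices to show that it is a Kronecker field for most $c$.

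Fix $\delta>0$ and a compact set $\Omega\subset B$, with $|\Omega|\ge(1-\delta)|B|$, on which \eqref{eq:dioph} holds with a common $\kappa$. Write $f=\mathbf f\circ\Xi$, and apply Theorem~\ref{thm:kam} to $P=\Xi\mathbf f$ and $\alpha=\Xi\omega$, for $\omega\in\Omega$. Averaging the equation gives $\lambda=\Xi b$ with $|b|\le|\e|\sup|f|$. Thus $\partial_\alpha v$ takes values in the range of $\Xi$, and so does $v$, by its Fourier series. Writing $v=\Xi\boldsymbol\psi$, we obtain \eqref{eq:conj} for $F=c(\omega)+\e f$, where $c(\omega):=\omega+b$. For $\e$ small, uniformly in $\omega\in\Omega$, we have $c(\omega)\in B$, $\varphi\in\mathcal G$ and $\sup|(D\varphi)^{-1}|\le1+\delta$.

We estimate the measure as Herman did for circle maps \cite{He}. Let $x(t)$ be an orbit of $c(\omega')+\e f$, and let $y(t):=\varphi^{-1}(x(t))$, where $\varphi$ corresponds to $\omega$. Then $y(t)/t\to\omega'$, while $\dot y=\omega+(D\varphi)^{-1}(c(\omega')-c(\omega))$. Hence
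\[
|\omega'-\omega|\le(1+\delta)\,|c(\omega')-c(\omega)| .
\]
So $c(\Omega)$ has outer measure at least $(1+\delta)^{-n}(1-\delta)|B|$. The set in the statement contains $c(\Omega)$. It is measurable, because it is defined by countably many open conditions on $c$.
\end{proof}

The choice $a_j=\xi_j$ is admissible for almost all frequencies, and it gives the statement on gradient descent made in the Introduction. We next show that, without evenness, the output translation cannot be dropped.

\begin{proposition}
There is a Kronecker field in $\R^2$ that is forward universal but not universal.
\end{proposition}

\begin{proof}
Choose $\xi_1,\xi_2,\xi_3$ generating a dense subgroup, and $\omega$ such that the numbers $\ip{\xi_j}\omega$ are rationally independent. Let $J$ be the rotation by $\pi/2$, and set
\[
\ell:=J\omega,\qquad \dv_\ell X:=\dv X+\ip\ell X,\qquad \psi_1:=\re\sum_jJ(\ell+i\xi_j)e_{\xi_j}.
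\]
Then $\dv\psi_1=-q$, where $q:=\ip\ell{\psi_1}$ is not constant. Let $Y:=D\psi_1\,\partial_\omega^2\psi_1$. Denoting means by a bar and integrating by parts, we get
\[
\overline{\dv_\ell Y}=\overline{\ip{\nabla q}{\partial_\omega^2\psi_1}}=\overline{q\,\partial_\omega^2q}=-\overline{(\partial_\omega q)^2}=:-\gamma<0 .
\]
Let $s$ be a trigonometric polynomial with $\partial_\omega^3s=\dv_\ell Y+\gamma$. Define $F$ by \eqref{eq:conj}, with $\psi:=\e\psi_1+\e^2s\omega$ and $\e>0$ small. Its Fourier coefficients satisfy
\[
\hat F_{\xi_j}=\tfrac{i\e}2\ip{\xi_j}\omega(-\omega+iJ\xi_j)+O(\e^2).
\]
This vector is not a multiple of a real vector, and $\ip{\hat F_{\xi_j}}{\xi_j}\ne0$. By Remark~\ref{rem:check}, conditions (i)--(iii) hold, so $F$ is forward universal.

The field $Z$ in \eqref{eq:small} satisfies
\[
2Z=-\e\,\partial_\omega^2\psi_1+\e^2\big(Y-(\partial_\omega^2s)\omega\big)+O(\e^3),
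\]
so $2\dv_\ell Z=-\gamma\e^2+O(\e^3)$ is uniformly negative. Since $\ip\ell\omega=0$, the quantity \eqref{eq:Delta} satisfies $\Delta_{\tilde E_h}=1+h^2\dv_\ell Z+O(h^3)\in(0,1]$ for small $|h|$. Hence $\Delta_g\le1$ for every limit $g$ of conjugated networks with small steps, whereas $\Delta_{\tau_\ell}>1$.
\end{proof}

\section{Universal Approximation: the Line}\label{sec:line}

\begin{theorem}\label{thm:line}
Let $n=1$ and $F\in C_b^\infty$, with $\inf|F|>0$. Then $F$ is universal if and only if it is not periodic.
\end{theorem}

\begin{proof}
We have seen that a period prevents universality. For the converse we may assume that $F>0$. Conjugate by the diffeomorphism $\varphi(y):=e^{yF}(0)$, and let $S$ be the closure of the set of maps $\tilde\Phi$ with steps in $[-\bar h,\bar h]$. Formula \eqref{eq:small} holds with $\omega=1$ and $Z=k'$, where $k:=-\frac12\log\varphi'\in C_b^\infty$. By Lemma~\ref{lem:cone}, the constants lie in $\fl$. Applying the same lemma to $\tau_{-h}\circ\tilde E_h$ gives $Z\in\fw$, and hence $Z*\rho\in\fw$ for every continuous compactly supported $\rho\ge0$.

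Let $\chi\geq0$ be smooth, compactly supported and equal to $1$ near $0$, and set $\chi_r:=\chi(\cdot/r)$. For $j\ge1$, the $j$-th derivative of $Z*\chi_r=k*\chi_r'$ is $O(r^{-j})$. So $Z*\chi_r-c_r\to0$ as $r\to\infty$, for suitable constants $c_r$. If $\rho$ is continuous and compactly supported with $|\rho|\le1$, then $\chi_r+\rho\ge0$ for large $r$. Thus $Z*(\chi_r+\rho)-c_r\in\fw$, and in the limit $Z*\rho\in\fw$. By scaling and approximation, $Z*\rho\in\fl$ for every real $\rho\in L^1$.

By Lemma~\ref{lem:cone}(d), it remains to show that $F$ is periodic if $\fl$ is not dense. In that case $\fl$ is annihilated by a compactly supported distribution $\nu\ne0$. The set $D:=\{\xi\in\R:\nu(e_\xi)=0\}$ is closed and discrete, and it contains the set $R$ associated with $\mathfrak g=\fl$. By Lemma~\ref{lem:group}, either $R$ has at most two elements or $R\cup\{0\}$ is a discrete group. In both cases $R\subset\xi_0\Z$ for some $\xi_0>0$.

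Since $\nu$ annihilates all translates of $Z$, the Fourier transform $\hat Z$ is supported in $D$. Let $\xi$ be in its support, and let $\rho$ be a Schwartz function whose Fourier transform equals $1$ near $\xi$ and vanishes near the rest of $D$. Then $Z*\rho$ is a non-zero polynomial times $e_\xi$. It is bounded, so the polynomial is constant, and $\xi\in R\cup\{0\}$. Thus $\hat Z$ is a sum of Dirac masses on $\xi_0\Z$, and $Z$ has period $T=2\pi/\xi_0$. Its bounded primitive $k$ has the same period, and so does $\varphi'=F\circ\varphi$. Hence $\varphi(y+T)=\varphi(y)+p$ for some $p>0$, and $p$ is a period of $F$.
\end{proof}

\begin{remark}
On the line, the system of \cite{AS2} consists of the two fields $1$ and $e^{-x^2/2}$. By Theorem~\ref{thm:line}, the ResNet needs only their sum.
\end{remark}

\section{Training the Network: the Regularization Threshold}\label{sec:train}

Let $\Psi\in\Diff$, let $\mu$ be a compactly supported probability measure, and let $a:\R^n\to[0,\infty)$ be Lipschitz with $a(0)=0$. For $u\in\R^N$, let $\Phi_u$ be the network \eqref{eq:net} with $h_k=u_k/N$. The discrete training functional of \cite{Sc} is
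\[
\mathcal F_N(u):=\mathcal L(\Phi_u)+\frac{\beta_N}2\|u\|_{L^2}^2,\qquad \mathcal L(g):=\int a(g-\Psi)\,d\mu,
\]
where $\|u\|_{L^2}^2=N\sum_kh_k^2$ and we allow $\beta_N>0$ to depend on the depth. It is continuous and coercive, so it has minimizers.

\begin{proposition}
Let $F$ be a universal Kronecker field, and let $u^N$ minimize $\mathcal F_N$. If $N\beta_N\to0$, then $\mathcal L(\Phi_{u^N})\to0$. If $N\beta_N\to\infty$, then
\[
\liminf_{N\to\infty}\mathcal L(\Phi_{u^N})\ge\inf_{t\in\R}\mathcal L(e^{tF}).
\]
\end{proposition}

\begin{proof}
Fix a network with loss at most $\e$ and extend it by zero steps. For large $N$ this gives $\min\mathcal F_N\le\e+C_\e N\beta_N$, which proves the first claim.

By Taylor's formula, $|\varphi(y+h\omega)-E_h(\varphi(y))|\le Ch^2$ for all $h$ and $y$. Since $\varphi^{-1}$ is Lipschitz, $|\tilde E_h(y)-y-h\omega|\le C'h^2$. Summing over the layers and applying $\varphi$, we get
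\begin{equation}\label{eq:collapse}
\sup_{\R^n}|\Phi_u-e^{tF}|\le C''\,\frac{\|u\|_{L^2}^2}N,\qquad t=\sum_kh_k .
\end{equation}
Comparison with $u=0$ gives $\|u^N\|_{L^2}^2\le2\mathcal L(\Id)/\beta_N$. So the right-hand side of \eqref{eq:collapse} tends to $0$ when $N\beta_N\to\infty$, and the second claim follows.
\end{proof}

\begin{remark}
With $\beta$ fixed and $N\to\infty$, the trained network collapses onto the flows, which is why the continuous-time model misses the phenomenon. By \eqref{eq:collapse}, staying away from the flows requires steps of root mean square at least of order $N^{-1/2}$. This is also the diffusive scaling of randomly initialized ResNets \cite{MFBV}.
\end{remark}

\section*{Conclusions}

The ResNet of a linear-control system can be universal with one parameter per layer and no Lie brackets, even when all its blocks are arbitrarily close to the identity. For Kronecker fields, and for fields on the line that stay away from zero, we have identified all the obstructions to forward universality and to universality, respectively. Our proofs give no bound on the depth. We also do not know whether the exceptional set in Corollary~\ref{cor:typical}, where the flow may be phase-locked, has measure zero for small $\e$.

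\end{document}
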